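# MINIMAX-OPTIMAL VERIFIED FEDERATED INFERENCE OF LLMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federated inference protects against compromised language models by querying several models and aggregating their answers. For generation tasks, Verified Plurality with Abstention (VPA) does this with an equivalence oracle and a verifier whose false accept and false reject rates are α and β. Its guarantee requires a perfectly sound oracle, and its error is of order α under a Byzantine majority. We give a polynomial-time aggregator that keeps VPA's abstention guarantee and multiplies the leading term of its error bound by β. The analysis also covers oracles with false-merge rate ε. We then prove matching lower bounds for all aggregators. For sound oracles, and for oracles with independent noise, we determine the limiting minimax risk exactly at every abstention cost. When the oracle is sound and the adversary is too small to imitate the correct class, we determine the optimal error exponent. For arbitrarily correlated false merges, the optimal limiting error has order α(κβ + ε), where κ is an explicit count of the wrong classes that the adversary can make as large as the correct one.

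## 1 INTRODUCTION

Consider a team that asks fifteen open-weight models for a program, knowing that some may be backdoored. It can test whether two programs behave alike, and it can run an imperfect correctness check. It must then ship one program or pass the task to a human. How small can it make the chance of shipping a wrong one?

Robust aggregation has been studied for classification (Dhasade et al., 2026) and for communicating agents (Lee et al., 2026). Xu et al. (2026) certify semantic agreement when fewer than a third of the agents are faulty, and Ertan et al. (2026) bound the influence of a coalition. The closest work, whose model we adopt, is Anonymous (2027). Its aggregator, VPA, takes the connected components of the oracle's graph and returns the largest verified one with at least τ members. Its Theorem 2.8 bounds error and abstention, and we know of no better bound for this model. That work proves no lower bound in the presence of a verifier, and it lists the treatment of unsound oracles as a limitation.

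VPA has two weaknesses. A wrong class that outnumbers the correct one needs only one false accept to win, and one false edge can merge two components.

Our starting point is that class size should decide which answers are considered, but should not rank them. If two large classes both pass the verifier, the aggregator should abstain. An error then requires a false accept *and* a false reject. We also select representatives by a local rule, whose failure probability depends on the fraction of wrong edges.

Several ingredients are known. Forming a list and selecting from it with trusted information is the pattern of semi-verified learning (Charikar et al., 2017), and our loss is that of Chow (1970). Selection by a random order comes from the Caro–Wei argument (Alon & Spencer, 2016) and pivot clustering (Ailon et al., 2008). Clustering with independent oracle noise is well studied (Mazumdar & Saha, 2017; Del Pia et al., 2022), and for that step we use the method of Guédon & Vershynin (2016). Managoli et al. (2025) find error exponents for contaminated binary testing with abstention. Our exponent result concerns an unbounded answer space and non-identical voters.

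Our contributions are the following:

- We give finite-sample bounds that dominate those of VPA under its own assumptions, replace α by αβ in the leading error term, and allow ε > 0 (Theorem 2.5, Corollary 2.6).
- We determine the limiting minimax risk, the optimal error exponent, and the order of the cost of correlated false merges (Theorem 2.7).
- For perfect honest models and an exact oracle, we determine the minimax risk at every ensemble size (Corollary 2.8).

## 2 PROPOSED APPROACH

### 2.1 Problem Statement

On an instance $x$, $n$ models return outputs $Y_1,\dots,Y_n$. Semantic equivalence partitions $[n]$ into *classes*. The indices of the correct outputs form one class, possibly empty, and all other classes are *faulty*.

An unknown set of $f$ models is Byzantine. These models may see $x$ and the honest outputs, but not the randomness of the oracle, the verifier or the aggregator. The honest set $\mathcal H$ has size $h=n-f\ge1$.

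The equivalence oracle gives a bit $E_{ij}$ for each unordered pair, and $G_E$ is the graph of pairs with $E_{ij}=1$. The verifier gives a bit $V_i$ for each output. An *aggregator* is a randomised map from $(E,V)$ to an index or to $\perp$. It may know all numerical parameters. We write $\delta_{\mathcal E}$ for the probability that it returns a faulty index and $\delta_\perp$ for the probability that it abstains.

### 2.2 Verified Shortlist with Abstention

Our aggregator, VSA, has integer parameters $1\le g\le\tau\le n$, where $\tau$ is a threshold and $g$ is a slack. Put $\sigma=\tau-g+1$ and $L=\lfloor n/\sigma\rfloor$.

> **Algorithm 1: Verified Shortlist with Abstention**
>
> 1. Build a graph $G$ on $[n]$ from $G_E$ by one of the repairs below.
> 2. Order $[n]$ uniformly at random. *List* each index that has at least $\tau-1$ neighbours in $G$ and precedes all its neighbours.
> 3. If more than $L$ indices are listed, return $\perp$.
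> 4. Verify the listed indices. If exactly one is accepted, return it. Otherwise return $\perp$.

Each of the following repairs takes polynomial time.

**(a) Closure.** Join $i$ and $j$ if they lie in the same component of $G_E$.

**(b) Common neighbours** (for $\sigma\ge3$). Join $i$ and $j$ if they have at least $c^2(\sigma-2)/2$ common neighbours in $G_E$. Here $c$ is the completeness defined below.

**(c) Semidefinite repair** (for $\epsilon<c$). Maximise $\sum_{i<j}(E_{ij}-\frac{c+\epsilon}2)X_{ij}$, to additive accuracy 1, over positive semidefinite matrices $X$ with unit diagonal and nonnegative entries. Join $i$ and $j$ if $X_{ij}>1/2$.

### 2.3 Theoretical Analysis

**Assumption 2.1** (Competence). Given $x$, the honest outputs are independent, and each is correct with probability at least $p>0$.

**Assumption 2.2** (Coincidence). For nonempty $S\subseteq\mathcal H$, let $F_S$ be the event that all of $S$ is faulty, and $C_S$ the event that $S$ lies in one faulty class. There is $\gamma\in[0,1]$ such that $\mathbb P(C_S)\le\gamma^{|S|-1}\mathbb P(F_S)$ for all such $S$.

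**Assumption 2.3** (Equivalence Oracle). Given $x$ and the outputs, the bits $E_{ij}$ of equivalent pairs are independent with means at least $c>0$. Every other bit has mean at most $\epsilon$.

**Assumption 2.4** (Verifier). Given $x$, the outputs and $E$, each faulty output is accepted with probability at most $\alpha$, and each correct output is rejected with probability at most $\beta$. Under the same conditioning, verdicts on distinct classes are independent.

An *environment* is a joint law satisfying these assumptions. For $\epsilon=0$ they are the assumptions of Anonymous (2027). For $\epsilon>0$, false merges may be arbitrarily correlated. We say that the oracle has *independent noise* if all the $E_{ij}$ are independent given $x$ and the outputs. This always holds when $\epsilon=0$.

Put $u=1-p$ and $q=u\gamma$. Following Anonymous (2027), define

$$\mathcal E_m(t)=\Big\lfloor\frac ft\Big\rfloor+\binom h{m-t+1}u^{m-t+1}\gamma^{m-t},\qquad \Phi(m)=\max_{m\le k\le n}\sum_{i=1}^{\lfloor k/2\rfloor}\binom ki(1-c)^{i(k-i)}.$$

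Let $\delta\in(0,1)$, $k_0=\lceil(1-\delta)ph\rceil\ge\tau$, $1\le t\le\tau$ and $1\le t'\le k_0$. Their Theorem 2.8 states that VPA satisfies

$$\delta_{\mathcal E}\le\alpha\,\mathcal E_\tau(t),\qquad \delta_\perp\le e^{-\delta^2ph/2}+\Phi(k_0)+\beta+\alpha\,\mathcal E_{k_0}(t').\tag{1}$$

They take the maximum in $\Phi$ over $k\le h$. The range must be enlarged because Byzantine outputs can also be correct. For example, if $h=f=\tau=p=1$ and $\alpha=\beta=0$, a correct Byzantine output causes a tie with probability $1-c$. We therefore read (1) with the range $k\le n$.

We use a sharper count of faulty classes. Let $T(r)=1$ for $r\le0$, and for $r\ge1$ let

$$T(r)=\min_{1\le s\le r}\binom hs u^s\gamma^{s-1}\Big/\binom rs .$$

Let $\mathcal M$ be the smaller of

$$\min_{1\le t\le m\le\sigma}\mathcal E_m(t)\qquad\text{and}\qquad\sum_{j=1}^{L}\min\Big\{\mathbb P[\mathrm{Bin}(h,u)\ge j\sigma-f],\ T\big(\sigma-\lfloor f/j\rfloor\big)\Big\}.\tag{2}$$

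**Theorem 2.5** (Bounded Error and Abstention). *Let Assumptions 2.1–2.4 hold. Put $\eta=\mathbb P[\mathrm{Bin}(h,p)<\tau+g-1]$ and*

$$\zeta=\begin{cases}\Phi(\tau)+\epsilon\binom n2&\text{for repair (a)},\\[4pt]\dfrac{2n^2}{g\tau}\Big(\dfrac{2\epsilon n}{c^2(\sigma-2)}+e^{-c^2(\sigma-2)/8}\Big)&\text{for repair (b)},\\[8pt]\dfrac{56\,n^{3/2}}{(c-\epsilon)\,g\tau}&\text{for repair (c), with independent noise}.\end{cases}$$

*Then VSA satisfies*

$$\delta_{\mathcal E}\le\underbrace{\alpha\beta\,\mathcal M}_{\text{two verifier faults}}+\underbrace{\alpha L(\eta+\zeta)}_{\text{bad shortlist}},\qquad\delta_{\mathcal E}+\delta_\perp\le\eta+\zeta+\beta+\alpha\mathcal M.\tag{3}$$

*For repair (a) with $\epsilon=0$, it also satisfies $\delta_{\mathcal E}\le\alpha\mathcal M$.*

**Corollary 2.6** (Comparison with VPA). *Let $\epsilon=0$, and take any $\tau,\delta,k_0,t,t'$ allowed in (1). VSA with repair (a), threshold $k_0$ and $g=1$ satisfies both bounds in (1). The second holds even with $\delta_{\mathcal E}+\delta_\perp$ on the left. In addition,*

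$$\delta_{\mathcal E}\le\beta\cdot\alpha\,\mathcal E_\tau(t)+\alpha\lfloor n/k_0\rfloor\big(e^{-\delta^2ph/2}+\Phi(k_0)\big).$$

For fixed $p,c,\delta$ and bounded $f/h$, the last term is exponentially small in $n$.

We now turn to optimality. Let $0<\alpha<1$ and $0<\beta\le1-\alpha$. Let an error cost 1 and an abstention cost $\lambda\in(0,1]$. The *minimax risk* is the infimum over aggregators of the supremum over environments of $\delta_{\mathcal E}+\lambda\delta_\perp$. For an integer $k\ge0$, define

$$\omega=\frac{\alpha\beta}{(1-\alpha)(1-\beta)}\le1,\qquad e_0=\frac k{k+1},\qquad e_j=1-\frac1{j+(k+1-j)\omega}\quad(1\le j\le k+1),$$

$$R_\lambda(k)=\mathbb E\min\{\lambda,e_Z\},$$

where $Z$ is the sum of independent $\mathrm{Bernoulli}(1-\beta)$ and $\mathrm{Bin}(k,\alpha)$ variables.

Fix $p,\gamma,c,\epsilon,\alpha,\beta$, and let $h\to\infty$ with $f/h\to\phi\in(0,\infty)$. Define the *number of rivals*

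$$\kappa=\max\{k\in\mathbb Z_{\ge0}:\ kp\le\phi+\min(kq,u)\}.\tag{4}$$

We assume that the inequality in (4) is strict at $k=\kappa$, which excludes a discrete set of values of $\phi$. Note that $\kappa=0$ exactly when $\phi<p-q$. A bar, as in $\bar\delta_{\mathcal E}$, denotes the supremum over environments.

**Theorem 2.7** (Optimality).

1. **Exact risk.** *Over environments with independent noise and any $0\le\epsilon<c$, the minimax risk converges to $R_\lambda(\kappa)$ for every $\lambda\in(0,1]$. A polynomial-time aggregator attains the limit. If $\kappa\ge1$ and $\frac{\kappa\omega}{1+\kappa\omega}<\lambda\le\frac12$, VSA itself attains it.*

2. **Exact exponent.** *Let $\epsilon=0$, $\kappa=0$ and $q>0$, and put*
$$I=(p-\phi)\ln\frac{p-\phi}{q}+(q+\phi)\ln\frac{q+\phi}{p}.$$
*A polynomial-time aggregator has $\bar\delta_\perp\to0$ and $\bar\delta_{\mathcal E}\le e^{-hI+o(h)}$. Every sequence of aggregators with $\limsup\bar\delta_\perp<1$ has $\bar\delta_{\mathcal E}\ge e^{-hI-o(h)}$.*

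3. **Correlated false merges.** *Let $\epsilon\le c$. There is $C=C(p,\gamma,c,\phi)$ such that VSA with repair (b) and suitable $\tau,g$ has*
$$\bar\delta_{\mathcal E}\le\alpha(\kappa\beta+C\epsilon)+o(1),\qquad\bar\delta_\perp\le\beta+\kappa\alpha+C\epsilon+o(1).$$
*Every sequence of aggregators has*
$$\bar\delta_{\mathcal E}\ge(1-\bar\delta_\perp)\frac{\psi}{1+\psi}-o(1),\qquad\psi=\max\Big\{\kappa\omega,\ \frac{\alpha\epsilon(\phi+u)}{cp}\Big\}.$$

By part 3, for small $\alpha,\beta,\epsilon$, the least limiting error compatible with abstaining at most half the time is $\Theta(\alpha(\kappa\beta+\epsilon))$. The implied constants depend only on $p,\gamma,c,\phi$.

**Corollary 2.8** (Worst-case adversary). *If $p=c=1$ and $\epsilon=0$, the minimax risk equals $R_\lambda(\lfloor f/h\rfloor)$ for every $h\ge1$ and $f\ge0$.*

*Remark 2.9.* A better analysis of VPA cannot give these results. Take $p=c=1$, $\epsilon=0$ and $f>h$. If $\tau\le f$, a single Byzantine class makes VPA err with probability $\alpha$. If $\tau>f$, distinct faulty Byzantine outputs make it always abstain. VSA with repair (a), $\tau=h$ and $g=1$ has error at most $\alpha\beta\lfloor f/h\rfloor$ and abstention at most $\beta+\alpha\lfloor f/h\rfloor$.

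The proofs are in Appendix 6.1, and the supporting lemmas are in Appendix 6.2.

## 3 NUMERICAL EVALUATION

The gain is already visible for small ensembles. We evaluate the bounds at the parameters of Figure 2 of Anonymous (2027): $n=15$, $\tau=5$, $p=0.9$, $\gamma=0.18$, $c=0.8$, $\alpha=0.05$ and $\epsilon=0$. We set $\beta=0.05$ and $k_0=5$, and use repair (a) with $g=1$.

| Byzantine models $f$ | 5 | 6 | 7 | 8 |
|---|---|---|---|---|
| Error bound (1), best $t$ | 0.0502 | 0.0532 | 0.0525 | 0.0850 |
| Error bound (3), rounded up | 0.0039 | 0.0040 | 0.0047 | 0.0081 |

In each column the error bound falls by more than a factor of ten. By Corollary 2.6, the abstention bound is no larger.

## 4 DISCUSSION

**What determines robustness.** In a large ensemble with independent oracle noise, $p$, $\gamma$ and $\phi$ affect the minimax risk only through the integer $\kappa$. The quality of the oracle has no effect on the limit as long as $\epsilon<c$. Correlated false merges leave an error of order $\alpha\epsilon$ that no number of models removes.

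**Limitations.** The factor $\beta$ relies on independence of verdicts across classes. Anonymous (2027) assumes this independence, but the proof of (1) does not need it. Corollary 2.6 compares guarantees, and on a particular input VSA may abstain where VPA answers correctly. The bounds for repairs (b) and (c) are useful only for large $n$. We do not determine the best constant in front of $\alpha\epsilon$, or the limit at the excluded values of $\phi$. The lower bounds concern aggregators that access the outputs through $E$ and $V$. We report no experiments with language models.

## 5 CONCLUSION

Shortlisting by support, and answering only when one candidate passes verification, reduces the leading error of verified federated inference from order $\alpha$ to order $\alpha\beta$. The approach tolerates unsound equivalence oracles. With the selection rule matched to the abstention cost, it attains the limiting minimax risk whenever the oracle is sound or has independent noise with $\epsilon<c$.

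## 6 APPENDIX

We use the following notation.

- $K$ is the number of correct honest outputs, and $K_W=|W\cap\mathcal H|$ for a class $W$.
- $M=\sum_{W\text{ faulty}}\lfloor|W|/\sigma\rfloor$, and $N$ is the number of faulty listed indices.
- The list is *clean* if it contains a correct index and its members lie in distinct classes, each of size at least $\sigma$.
- $D$ counts the edges of $G$ between distinct classes, plus the non-edges of $G$ inside classes of size at least $\sigma$.

Assumption 2.1 implies that $K$ stochastically dominates $\mathrm{Bin}(h,p)$. Together with Assumption 2.2, it also gives

$$\mathbb P(C_S)\le u^{|S|}\gamma^{|S|-1}.\tag{5}$$

### 6.1 Theoretical Analysis

**Proof of Theorem 2.5.** Let $\mathcal G$ be the event that exactly one correct index is listed, $N\le M$, and at most $L$ indices are listed. We first show that $\mathbb P(\mathcal G^c)\le\eta+\zeta$. Since $\mathbb P[K<\tau+g-1]\le\eta$, we may condition on $x$ and on outputs with $K\ge\tau+g-1$.

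For repair (a), a union bound over cuts shows that the correct class induces a disconnected subgraph of $G_E$ with probability at most $\Phi(\tau)$. This is the argument of Lemma 6.3 of Anonymous (2027). A false merge occurs with probability at most $\epsilon\binom n2$. The list has one index from each component of size at least $\tau$, hence at most $L$ indices. If there is no false merge, a class $W$ contains at most $\lfloor|W|/\tau\rfloor$ such components, so $N\le M$. If the correct class is also connected, $\mathcal G$ holds.

For repairs (b) and (c), a clean list implies $\mathcal G$. Lemmas 6.2 and 6.3 bound the probability of an unclean list by $4\,\mathbb E D/(g\tau)\le\zeta$.

Now condition on $x$, the outputs, $E$ and the order. On $\mathcal G$, an error requires the correct index to be rejected and a faulty one to be accepted. By Assumption 2.4 this has probability at most $\alpha\beta N\le\alpha\beta M$. Off $\mathcal G$, an error requires one of at most $L$ faulty indices to be accepted, which has probability at most $\alpha L$. On $\mathcal G$, the answer is correct unless the correct index is rejected or a faulty one is accepted, and this has probability at most $\beta+\alpha M$.

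Taking expectations and using $\mathbb EM\le\mathcal M$ (Lemma 6.1) gives (3). For repair (a) with $\epsilon=0$, we have $N\le M$ almost surely, so $\delta_{\mathcal E}\le\alpha\mathcal M$. ∎

**Proof of Corollary 2.6.** Here $\sigma=k_0\ge\tau$, so $\mathcal M\le\min\{\mathcal E_\tau(t),\mathcal E_{k_0}(t')\}$. The Chernoff bound gives $\eta\le e^{-\delta^2ph/2}$. Substitute these into Theorem 2.5. ∎

For large ensembles, note that the $i$th summand in $\Phi(m)$ is at most $(n(1-c)^{m/2})^i$. Hence $\Phi(m)=e^{-\Omega(n)}$ when $m=\Omega(n)$.

In all lower bounds below, we relabel the models by a uniformly random permutation. Each relabelling is an environment, so averaged quantities bound worst-case ones from below. A *private* output is a faulty output equivalent to no other.

**Proof of Theorem 2.7, part 1.**

*Upper bound.* Take $\tau,g$ from Lemma 6.1(iii) and use repair (c). Then $\eta\to0$ and $\zeta=O(n^{-1/2})$. By Lemmas 6.1–6.3, with probability $1-o(1)$ uniformly over environments, the list is clean and has at most $\kappa$ faulty indices. Apply the rule of Lemma 6.4 with $k=\kappa$, abstaining if the list is empty or longer than $\kappa+1$. The risk is at most $R_\lambda(\kappa)+o(1)$.

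If $\kappa\ge1$, then $e_1=\kappa\omega/(1+\kappa\omega)$ and $e_j\ge1/2$ for $j\ne1$. For $e_1<\lambda\le1/2$, the rule is therefore step 4 of VSA.

*Lower bound.* Since $R_\lambda(0)=0$, assume $\kappa\ge1$. Put $a=\min\{p,q,u/\kappa\}$. Each honest model is independently correct with probability $p$, gives each of $\kappa$ fixed wrong answers with probability $a$, and otherwise gives a private output. For $|S|=r\ge2$ we have $\mathbb P(C_S)=\kappa a^r\le uq^{r-1}=\gamma^{r-1}\mathbb P(F_S)$, so Assumption 2.2 holds.

If it can, the adversary raises all $\kappa+1$ distinguished classes to the size of the largest. Its other outputs are private. By the law of large numbers, equalising takes $(\kappa(p-a)+o(1))h$ outputs with probability tending to 1. Moreover,

$$\kappa(p-a)=\max\{0,\ \kappa p-\min(\kappa q,u)\}<\phi .$$

So the adversary succeeds with probability $1-o(1)$.

Let $E$ be exact. Let $V$ give one independent verdict per class, with rates exactly $\alpha$ and $\beta$. Condition on success, and reveal to the aggregator the unordered family of $\kappa+1$ classes. They have equal sizes, so after the random relabelling each is equally likely to be correct before the verdicts are seen. All other indices are faulty. By Lemma 6.4(i), the conditional risk is at least $R_\lambda(\kappa)$. ∎

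**Proof of Corollary 2.8.** Put $k=\lfloor f/h\rfloor$. With repair (a), $\tau=h$ and $g=1$, the list is always clean and has at most $k$ faulty indices. Lemma 6.4(ii) gives the upper bound. Conversely, the adversary can always form $k$ faulty classes of size $h$, so the preceding lower bound holds without the $o(1)$ term. ∎

**Proof of Theorem 2.7, part 2.**

*Upper bound.* Put $\xi=h^{-1/4}$ and $s_0=f+(q+2\xi)h$. Since $\phi<p-q$, we have $s_0<(p-\xi)h$ for large $h$. If $G_E$ has a component of size at least $(p-\xi)h$ and all other components are smaller than $s_0$, return a member of that component. Otherwise abstain. Because $\epsilon=0$, every component lies within one class.

Three events each have probability $1-o(1)$. First, $K\ge(p-\xi)h$, by Hoeffding's inequality. Second, the correct class is connected, by the bound on $\Phi$. Third, every faulty class has $K_W<(q+2\xi)h$, by Lemma 6.1(i). Together they force a correct answer, so $\bar\delta_\perp\to0$.

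On an error, some faulty $W$ has $K_W\ge r_1:=(p-\xi)h-f$, and all correct components are smaller than $s_0$. We distinguish two cases.

Suppose first that $K\ge s_0+\xi h$. The subgraph on the $K$ correct honest indices then has an edgeless cut with at least $\xi h$ vertices on each side. Indeed, if one of its components has size at least $\xi h$, take that component as one side. Otherwise, add components until their total size first reaches $\xi h$, and use $K\ge3\xi h$. The probability of such a cut is at most $2^h(1-c)^{h^{3/2}}$, which is below $e^{-hI}$ for large $h$.

Otherwise $h-K>r_2:=h-s_0-\xi h$. Put $\rho=p/(q+\phi)$ and $\theta=(p-\phi)/q$. Both exceed 1, and $p+\rho(u-q)+\rho\theta q=\rho$. By Lemma 6.5 and Markov's inequality, this case has probability at most

$$\frac{\rho^h}{\gamma\,(\theta^{r_1}-1)\,\rho^{r_2}}=\exp\big(-h[(p-\phi)\ln\theta-(q+\phi)\ln\rho]+o(h)\big)=e^{-hI+o(h)}.$$

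*Lower bound.* Choose $\nu>0$ such that $\bar\delta_\perp\le1-\nu$ for large $h$. We may assume $\bar\delta_{\mathcal E}\le\nu/2$, since otherwise the bound holds for this $h$.

Each honest model is independently correct with probability $p$, joins a fixed faulty class $W$ with probability $q$, and otherwise gives a private output. Assumption 2.2 holds because $q^r\le\gamma^{r-1}u^r$. All Byzantine models join $W$. The oracle is exact, and private outputs are always rejected. Consider two verifiers, each giving one verdict per class:

- Verifier A is perfect.
- Verifier B rejects the correct class with probability $\beta$ and independently accepts $W$ with probability $\alpha$.

Suppose that, of these two classes, one of size $a$ is accepted and one of size $b$ is rejected. After random relabelling, the law of $(E,V)$ depends only on $(a,b)$. Let $s(a,b)$ be the probability that the aggregator then returns a member of the accepted class.

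Under A, we have $\mathbb E\,s(K,f+K_W)\ge\nu/2$. With probability tending to 1, $|K-ph|$ and $|K_W-qh|$ are both at most $h^{2/3}$. Hence some pair $(a,b)$ of positive probability satisfies

$$a=ph+o(h),\qquad b=(\phi+q)h+o(h),\qquad s(a,b)\ge\nu/4 .$$

Under B, the same pair arises when $K=b$, $K_W=a-f$ and both verdicts are wrong. The number of private outputs is $n-a-b=(u-q)h+o(h)$, the same as under A, and it is zero if $u=q$. The honest frequencies thus tend to $(q+\phi,\ p-\phi,\ u-q)$. Their relative entropy with respect to $(p,q,u-q)$ is $I$, so by Stirling's formula these counts have probability $e^{-hI+o(h)}$. Therefore $\bar\delta_{\mathcal E}\ge\frac\nu4\alpha\beta\,e^{-hI+o(h)}$. ∎

**Proof of Theorem 2.7, part 3.**

*Upper bound.* Take $\tau,g$ from Lemma 6.1(iii). Then $\eta\to0$ and $\mathcal M\le\kappa+o(1)$. For large $h$, the ratios $n/g$, $n/\tau$ and $n/\sigma$ are bounded in terms of $p,\gamma,\phi$. Substitute into (3).

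*Lower bound.* We treat the two terms of $\psi$ separately. If $\kappa\ge1$, use the construction of part 1. On the success event, every answer is wrong with conditional probability at least $\min_je_j=\kappa\omega/(1+\kappa\omega)$. This gives the first term.

For the second, let each honest model be independently correct with probability $p$, and let all other outputs, honest or Byzantine, be private. Mark each faulty index independently with probability $\epsilon/c$. Let $Q$ be the set of correct or marked indices. Join each pair in $Q$ independently with probability $c$, and join no other pair. An inequivalent pair contains a faulty index, so it is joined with probability at most $\epsilon$. Thus Assumption 2.3 holds.

The verifier accepts every correct index, and it accepts each faulty index independently with probability $\alpha$. Let $A$ be the accepted set. Given $(Q,A,K,E)$, the correct class is a uniformly random $K$-subset of $Q\cap A$. This follows from the random relabelling, because the law of $E$ depends only on $Q$. Every answer is therefore wrong with conditional probability at least $1-K/|Q\cap A|$. Finally, $(|Q\cap A|-K)/K$ converges in probability to $\alpha\epsilon(\phi+u)/(cp)$. ∎

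### 6.2 Proof of Supporting Lemmas

**Lemma 6.1** (Faulty Classes).

*(i) Some faulty class has $K_W\ge r$ with probability at most $T(r)$. If $\xi>0$ and $r\ge(q+2\xi)h$, then $T(r)\le\xi^{-1}(1+\xi)^{1-\xi h}$.*

*(ii) $\mathbb EM\le\mathcal M$.*

*(iii) In the limit of Theorem 2.7, there is $\xi=\xi(p,\gamma,\phi)\in(0,p/4)$ such that the choice $\tau=\lceil(p-2\xi)h\rceil$, $g=\lceil\xi h\rceil$ gives $\eta\to0$, $\mathcal M\le\kappa+o(1)$, and $\mathbb P[M>\kappa]\to0$ uniformly over environments.*

*Proof.* (i) We use the factorial-moment argument of Schmidt et al. (1995). If $K_W\ge r\ge s\ge1$, then $C_S$ holds for at least $\binom rs$ sets $S$ of size $s$. Markov's inequality and (5) give the first claim. For the second, take $s=\lceil\xi h\rceil$. Then $r-s+1\ge(q+\xi)h$, so

$$T(r)\le\Big(\frac h{r-s+1}\Big)^suq^{s-1}\le\frac1\xi\Big(\frac q{q+\xi}\Big)^{s-1}\le\xi^{-1}(1+\xi)^{1-\xi h}.$$

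(ii) Let $t\le m\le\sigma$. There are $M$ disjoint sets of size $m$, each inside a faulty class. We split them as in Lemma 6.4 of Anonymous (2027). At most $\lfloor f/t\rfloor$ contain $t$ or more Byzantine indices. Each of the others contains its own set $S$ of $m-t+1$ honest indices for which $C_S$ holds. By (5), $\mathbb EM\le\mathcal E_m(t)$.

If $M\ge j$, there are $j$ such sets of size $\sigma$. Together they contain at least $j\sigma-f$ honest indices, and one of them contains at least $\sigma-\lfloor f/j\rfloor$. So $\mathbb P[M\ge j]$ is at most the $j$th summand in (2). Sum over $j$, using $M\le L$.

(iii) We have $\tau+g-1\le(p-\xi)h+1$, so $\eta\to0$. Also $\sigma\ge(p-3\xi)h$, so $L$ is bounded. By the maximality of $\kappa$, either $(\kappa+1)p>\phi+u$ or $(\kappa+1)p>\phi+(\kappa+1)q$.

Take $\xi$ small and $h$ large. In the first case, $j\sigma-f\ge(u+\xi)h$ for all $j>\kappa$. In the second, $\sigma-\lfloor f/j\rfloor\ge(q+2\xi)h$ for all $j>\kappa$. By Hoeffding's inequality or by (i), respectively, the summands of (2) with $j>\kappa$ tend to zero. The other summands are at most 1. ∎

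**Lemma 6.2** (Stability of the Shortlist). *Fix the outputs and $G$, and suppose that the correct class has size $k\ge\tau+g-1$. Over the random order, the list is unclean with probability at most $4D/(g\tau)$.*

*Proof.* Call a class *large* if its size is at least $\sigma$. For an index $i$, let $d_i$ be its degree plus one, and let $a_i$ be its number of neighbours outside its class. If its class is large, let $b_i$ be the number of other members not adjacent to $i$. Otherwise let $b_i=0$. Then $\sum_i(a_i+b_i)=2D$.

Index $i$ is listed with probability $1/d_i$ if $d_i\ge\tau$, and never otherwise. If the list is unclean, one of the following holds for some $i$.

1. *Index $i$ is listed and its class is not large.* This requires $a_i\ge\tau-(\sigma-1)=g$, so its probability is at most $a_i/(g\tau)$.
2. *Index $i$ is listed, its class is large, and it is not first in its class.* This requires $d_i\ge\tau$, and then has probability $\frac1{d_i}-\frac1{d_i+b_i}\le b_i/\tau^2$.
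3. *Index $i$ is the first correct index and a neighbour precedes it.* This has probability $\frac1k-\frac1{k+a_i}\le a_i/\tau^2$.
4. *Index $i$ is the first correct index and $d_i<\tau$.* Since $d_i\ge k-b_i$, this requires $b_i\ge g$. Its probability is then $1/k\le b_i/(g\tau)$.

Since $g\le\tau$, the total is at most $\sum_i2(a_i+b_i)/(g\tau)=4D/(g\tau)$. ∎

**Lemma 6.3** (Repairs). *Condition on $x$ and the outputs. Repair (b) gives*

$$\mathbb ED\le\frac{n^2}2\Big(\frac{2\epsilon n}{c^2(\sigma-2)}+e^{-c^2(\sigma-2)/8}\Big).$$

*With independent noise, repair (c) gives $\mathbb ED\le14\,n^{3/2}/(c-\epsilon)$.*

*Proof.* (b) If $i,j$ lie in the same class of size at least $\sigma$, their number of common neighbours dominates $\mathrm{Bin}(\sigma-2,c^2)$. By the Chernoff bound, they are not joined with probability at most $e^{-c^2(\sigma-2)/8}$.

If $i,j$ are inequivalent, each other index $l$ is inequivalent to at least one of them. Hence $\mathbb P[E_{il}=E_{jl}=1]\le\epsilon$. By Markov's inequality, $i$ and $j$ are joined with probability at most $2\epsilon n/(c^2(\sigma-2))$. Sum over pairs.

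(c) We follow Guédon & Vershynin (2016). Let $\Xi$ be the symmetric matrix with zero diagonal and entries $E_{ij}-\mathbb EE_{ij}$. Put $\|\Xi\|=\max_{s,t\in\{\pm1\}^n}s^\top\Xi t$. Grothendieck's inequality (their Fact 3.2) gives $|\langle\Xi,X\rangle|\le2\|\Xi\|$ for every positive semidefinite $X$ with unit diagonal. At every feasible point, the objective therefore differs from its expectation by at most $\|\Xi\|$.

Let $X^\star$ be the indicator matrix of semantic equivalence, which is feasible. Let $\hat X$ be the computed solution, whose entries lie in $[0,1]$. Each pair counted by $D$ has $|X^\star_{ij}-\hat X_{ij}|\ge1/2$. Thus

$$\frac{c-\epsilon}4D\le\frac{c-\epsilon}2\sum_{i<j}|X^\star_{ij}-\hat X_{ij}|\le\sum_{i<j}\Big(\mathbb EE_{ij}-\frac{c+\epsilon}2\Big)(X^\star_{ij}-\hat X_{ij})\le1+2\|\Xi\|.$$

Each $s^\top\Xi t$ is a sum of $\binom n2$ independent centred variables, each with range at most 2. It is therefore sub-Gaussian with variance proxy $n^2/2$. Maximising over $4^n$ choices gives $\mathbb E\|\Xi\|\le\sqrt{n^3\ln4}\le1.2\,n^{3/2}$, and the claim follows. ∎

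**Lemma 6.4** (Selection from a List). *Let $0<\alpha<1$ and $0<\beta\le1-\alpha$. Consider candidates from distinct classes, exactly one of them correct. Let $Z$ be the number accepted.*

*(i) Suppose that there are $k+1$ candidates, the position of the correct one is uniform, and the verifier's rates are exactly $\alpha,\beta$. Given the verdicts, the least error probability of an answer is $e_Z$. The least expected loss is $R_\lambda(k)$.*

*(ii) Consider the following rule. If $e_Z<\lambda$, return a uniformly random accepted candidate, or a uniformly random candidate when $Z=0$. Otherwise abstain. With at most $k$ faulty candidates, this rule has expected loss at most $R_\lambda(k)$ under every verifier satisfying Assumption 2.4.*

*Proof.* (i) Compare the likelihood of the verdicts when a given rejected candidate is correct with their likelihood when a given accepted candidate is correct. The ratio is $\omega\le1$. So for $Z=j\ge1$, the accepted candidates have the largest posterior probability, namely $1/(j+(k+1-j)\omega)$. For $Z=0$ the posterior is uniform. The least conditional loss is thus $\min\{\lambda,e_Z\}$, and the rule in (ii) attains it.

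(ii) Write $R=R_\lambda(k)\le\lambda$. We have $e_1\le\dots\le e_{k+1}=e_0$. If $e_1\ge\lambda$, the rule always abstains and $R=\lambda$. Otherwise let $J\ge1$ be the largest index with $e_J<\lambda$.

Suppose that $m$ faulty candidates are accepted. If the correct one is accepted, the expected loss is $\ell_1(m)$. If it is rejected, the expected loss is at most $\ell_0(m)$, where

$$\ell_1(m)=\begin{cases}\frac m{m+1},&m<J,\\ \lambda,&m\ge J,\end{cases}\qquad\ell_0(m)=\begin{cases}\min\{\lambda,e_0\},&m=0,\\1,&1\le m\le J,\\ \lambda,&m>J.\end{cases}$$

Since $\ell_1\le\ell_0$ and verdicts are independent, the risk is at most $\mathbb E\,\ell(m)$ with $\ell=(1-\beta)\ell_1+\beta\ell_0$. This expectation is affine in each faulty candidate's acceptance probability. It is therefore maximised when each such probability is $0$ or $\alpha$, so we may take $m\sim\mathrm{Bin}(k',\alpha)$ for some $k'\le k$. For $k'=k$, the expectation equals $R$ by (i).

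Because $\lambda>e_J\ge(J-1)/J$, the function $\ell$ is nondecreasing for $m\le J$. For $m>J$ it equals $\lambda\ge R$. Hence there is $m_0\in\{0,\dots,k\}$ such that $\ell(m)\le R$ for $m<m_0$ and $\ell(m)\ge R$ for $m\ge m_0$.

Let $w_m=\mathbb P[\mathrm{Bin}(k,\alpha)=m]$. The likelihood ratio of $\mathrm{Bin}(k',\alpha)$ to $\mathrm{Bin}(k,\alpha)$ is $r_m=(1-\alpha)^{k'-k}\binom{k'}m/\binom km$, which is nonincreasing in $m$. Therefore

$$\mathbb E\,\ell(\mathrm{Bin}(k',\alpha))-R=\sum_{m=0}^k(\ell(m)-R)\,w_mr_m\le r_{m_0}\sum_{m=0}^k(\ell(m)-R)\,w_m=0.$$

∎

**Lemma 6.5** (Joint Moment Bound). *If $\gamma>0$ and $\rho,\theta\ge1$, then*

$$\mathbb E\Big[\rho^{\,h-K}\sum_{W\text{ faulty}}(\theta^{K_W}-1)\Big]\le\gamma^{-1}\big(p+\rho(u-q)+\rho\theta q\big)^h.$$

*Proof.* By the binomial theorem,

$$\sum_{W\text{ faulty}}(\theta^{K_W}-1)=\sum_{\emptyset\ne S\subseteq\mathcal H}(\theta-1)^{|S|}\,\mathbb 1_{C_S}.$$

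On $C_S$, the models in $S$ contribute a factor $\rho^{|S|}$ to $\rho^{h-K}$. Given $x$, the other honest models are independent of each other and of $C_S$. Each contributes a factor with mean at most $p+\rho u$. By (5), $\mathbb P(C_S)\le q^{|S|}/\gamma$. The expectation is therefore at most

$$\gamma^{-1}\sum_{S\subseteq\mathcal H}\big((\theta-1)\rho q\big)^{|S|}(p+\rho u)^{h-|S|}=\gamma^{-1}\big(p+\rho u+(\theta-1)\rho q\big)^h,$$

which is the stated bound. ∎
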